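\documentclass[12pt]{article}
\usepackage[margin=2cm]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs,algorithm,algpseudocode}
\usepackage[hidelinks]{hyperref}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\br}{\mathbb{R}}
\newcommand{\FC}{\mathcal{F}}
\newcommand{\RC}{\mathcal{R}}
\newcommand{\xin}{x_{\mathrm{in}}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\DeclareMathOperator{\dom}{dom}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator*{\argmin}{argmin}
\allowdisplaybreaks

\title{Acceleration for $F$-Based Self-Concordant Functions:\\ Algorithms and Oracle Complexity}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
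Goldfarb, Lai, Lin and Zhang call a function $f$ \emph{$F$-based self-concordant} if $f+F$ is self-concordant. For a convex base $F$, they make the gradient of $f$ at most $\epsilon$, in the local norm of $f+F$, within $O(\epsilon^{-2})$ iterations. We determine how far this can be accelerated when $f$ is convex or nearly convex. Normalize the self-concordance constants to $1$, fix a bound $\Delta\ge1$ on the initial gap, and leave the dimension unrestricted. For convex $f$, the optimal number of oracle calls as $\epsilon\to0$ is $\Theta(\epsilon^{-3/2})$ over convex bases accessed through the oracle, $\Theta(\epsilon^{-9/7})$ over self-concordant bases, and $\epsilon^{-6/7}$ up to logarithms for a known quadratic base. More generally, if $\nabla^2f\succeq-\gamma\nabla^2(f+F)$ with $0\le\gamma\le1$, the optimal number over self-concordant bases is $\Theta(\mu^{3/7}\epsilon^{-12/7})$, where $\mu$ is $\gamma$ clipped to $[\epsilon,\sqrt\epsilon]$. One second-order method attains this rate without knowing $\gamma$. The lower bounds hold for randomized algorithms that see derivatives of all orders. They show that, for one explicit base, momentum helps inside a Dikin ellipsoid but gives no further gain across ellipsoids.
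\end{abstract}

\section{Introduction}\label{sec:intro}
There are two main global theories of Newton-type methods. The first assumes a Lipschitz Hessian. It covers non-convex objectives~\cite{NP}, and on convex ones it allows optimal acceleration~\cite{MS,ASS}. The second assumes self-concordance~\cite{NN,Nes}. It needs no fixed norm and allows barriers, but it excludes all non-convex functions and many convex ones, such as $x^4$ and the logistic loss.

Goldfarb, Lai, Lin and Zhang~\cite{GLLZ} widen the second theory by asking only that $f+F$ be self-concordant for some base function $F$. They consider convex, self-concordant and quadratic bases, and obtain an $\epsilon$-stationary point in $O(\epsilon^{-2})$ iterations. In their framework the base does two jobs: it cancels negative curvature, and it controls third derivatives. For a convex polynomial, or for a loss with mild negative curvature, the first job is absent or small. One then hopes for the accelerated rates of the Lipschitz theory. For convex $f$ and a fixed initial gap, these are $\epsilon^{-1}$ with a Lipschitz gradient and $\epsilon^{-6/7}$ with a Lipschitz Hessian, up to logarithms~\cite{CDHS2,DOGUI}.

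We show that the answer depends on the base. Measure non-convexity by a number $\gamma\in[0,1]$ with $\nabla^2f\succeq-\gamma\nabla^2(f+F)$. Table~\ref{tab:rates} gives the optimal rates.

\begin{table}[h]
\centering
\caption{Optimal number of oracle calls as $\epsilon\to0$, for self-concordance constants $1$, a fixed gap bound $\Delta\ge1$ and unrestricted dimension. In the first row the base is accessed through the oracle; in the last row it is known. A tilde hides logarithms.}\label{tab:rates}
\begin{tabular}{lcccc}
\toprule
Base $F$ & $\gamma=0$ & $0<\gamma<\epsilon$ & $\epsilon\le\gamma\le\sqrt\epsilon$ & $\sqrt\epsilon\le\gamma\le1$\\
\midrule
convex & $\Theta(\epsilon^{-3/2})$ & $\Theta(\epsilon^{-3/2})$ & $\Theta(\gamma^{1/2}\epsilon^{-2})$ & $\Theta(\gamma^{1/2}\epsilon^{-2})$\\
self-concordant & $\Theta(\epsilon^{-9/7})$ & $\Theta(\epsilon^{-9/7})$ & $\Theta(\gamma^{3/7}\epsilon^{-12/7})$ & $\Theta(\epsilon^{-3/2})$\\
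quadratic & $\widetilde\Theta(\epsilon^{-6/7})$ & not determined & $\Theta(\gamma^{3/7}\epsilon^{-12/7})$ & $\Theta(\epsilon^{-3/2})$\\
\bottomrule
\end{tabular}
\end{table}

The exponent $9/7$ comes from a product. A method may have to cross $\Delta/\epsilon$ Dikin ellipsoids, and minimizing a convex function to accuracy $\epsilon$ on one of them costs $\epsilon^{-2/7}$ calls. In a fixed norm such a product is wasteful, because momentum can be kept from one ball to the next. Our main lower bound shows that the product cannot be avoided when the base is a multiple of
\begin{equation}\label{eq:G}
G(t,y)=\frac{|y|^2}{2t}-\log t,\qquad t>0,\ y\in\br^n.
\end{equation}

\paragraph{Related work on self-concordance}
Dvurechensky and Nesterov~\cite{DN} compare damped Newton, path-following and cubic regularization on self-concordant objectives. Rates in local norms are known for semi-strongly self-concordant functions~\cite{Han} and for non-convex conic problems~\cite{DS}. Accelerated methods for quasi-self-concordant functions~\cite{Ball,Doi} use a fixed norm. Geometry is known to obstruct first-order acceleration under relative smoothness~\cite{DTAB,AO} and on negatively curved manifolds~\cite{HM,CB}. Our hard convex functions are convex in the ordinary sense, and the obstruction that we find is only partial.

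\paragraph{Related work on acceleration and lower bounds}
Our inner loop is the scheme of Monteiro and Svaiter~\cite{MS} with the momentum damping of~\cite{CHJJS}; see also~\cite{KG}. We adapt it to a strongly convex function on a ball. Accelerating proximal subproblems of a weakly convex function, and adapting to an unknown modulus, go back to~\cite{CDHS18,Paq}. In a fixed norm, high-order lower bounds are known for convex~\cite{ASS,GKNS} and general non-convex~\cite{CDHS1} objectives. First-order lower bounds with limited non-convexity appear in~\cite{CDHS2,ZG}. In particular, the entries $\gamma^{1/2}\epsilon^{-2}$ and the last column of Table~\ref{tab:rates} agree with classical rates. The new phenomena are in the remaining entries. We use the randomly rotated chains of~\cite{WS,CDHS1}, and our non-convex chain is modeled on the one in~\cite{CDHS2}.

\paragraph{Contributions}
Under the conventions of Table~\ref{tab:rates}, we obtain the following.
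\begin{enumerate}
\item We give an accelerated method of any order $p\ge1$ for $F$-based self-concordant functions whose derivative of order $p+1$ is bounded in the local norm. It needs neither $\gamma$ nor $\Delta$ (Theorem~\ref{thm:upper}).
\item We prove that its dependence on $\Delta$, $\gamma$ and $\epsilon$ is optimal up to a constant depending on $p$ (Theorem~\ref{thm:lower}). For convex objectives the exponent is $3(p+1)/(3p+1)$. This is $3/2$ times the exponent in a fixed norm~\cite{DOGUI}, for every $p$. The exponent $9/7$ also governs the minimization of function values under relative strong convexity (Corollary~\ref{cor:value}).
\item For convex objectives with a quadratic base we recover the exponent $6/7$, although the Hessian may be unbounded and the domain unknown (Theorem~\ref{thm:weak}). The main step evaluates the Moreau envelope at a cost logarithmic in the distance traveled.
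\end{enumerate}

\paragraph{Organization}
Section~\ref{sec:classes} defines the function classes. Section~\ref{sec:alg} gives the algorithms, Section~\ref{sec:lower} the lower bounds, and Section~\ref{sec:conc} some conclusions. The Appendix proves the upper bound for quadratic bases.

\section{Nearly Convex $F$-Based Self-Concordant Functions}\label{sec:classes}
A closed convex function $g$ with open domain is \emph{$\kappa$-self-concordant} if it is $C^3$ there and $|\nabla^3g(x)[h]^3|\le2\kappa(\nabla^2g(x)[h]^2)^{3/2}$. Following~\cite{GLLZ}, $f$ is \emph{$F$-based $\kappa$-self-concordant} if $\dom f\subseteq\dom F$ and $g=f+F$ is $\kappa$-self-concordant with $\nabla^2g\succ0$. It is \emph{$(\kappa,\ell)$-weakly self-concordant} if this holds for $F=\frac\ell2|\cdot|^2$. We write
\[
\|h\|_x=(\nabla^2g(x)[h]^2)^{1/2},\qquad \nu(x)=\|\nabla f(x)\|_x^*,
\]
and call $x\in\dom f$ \emph{$\epsilon$-stationary} if $\nu(x)\le\epsilon$. This is the criterion of~\cite{GLLZ}. We take $\kappa=1$ throughout. For general $\kappa$, multiply $f$ and $F$ by $\kappa^2$, which replaces $(\Delta,\epsilon)$ by $(\kappa^2\Delta,\kappa\epsilon)$.

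\begin{definition}\label{def:class}
Let $p\ge1$ be an integer, $\Delta>0$ and $\gamma\in[0,1]$. The class $\FC_p(\Delta,\gamma)$ consists of all triples $(f,F,\xin)$, in any dimension, such that $F$ is convex, $f$ is $C^{p+1}$ and $F$-based $1$-self-concordant, $f(\xin)-\inf f\le\Delta$, and
\begin{equation}\label{eq:class}
\nabla^2f(x)[h]^2\ge-\gamma\|h\|_x^2,\qquad |\nabla^{p+1}f(x)[h]^{p+1}|\le8\|h\|_x^{p+1}
\end{equation}
for all $x\in\dom f$ and all $h$.
\end{definition}

The orders $p=1,2$ cover the first two rows of Table~\ref{tab:rates}. For $p=1$, the second inequality in~\eqref{eq:class} follows from the first and the convexity of $F$. For $p=2$, it follows from the first whenever $F$ is $1$-self-concordant. Indeed, $\nabla^2F\preceq2\nabla^2g$, so $|\nabla^3f[h]^3|\le(2+2\cdot2^{3/2})\|h\|_x^3$.

The optimal rate will be $\Delta\RC_p$, where
\begin{equation}\label{eq:rate}
\RC_p=\frac{\mu_p}{\epsilon^2}\left(\frac{\epsilon^{p-1}}{\mu_p^{\,p}}\right)^{2/(3p+1)},\qquad
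\mu_p=\min\bigl\{\max\{\gamma,\epsilon\},\ \epsilon^{(p-1)/p}\bigr\}.
\end{equation}
Thus $\RC_1=\mu_1^{1/2}\epsilon^{-2}$ and $\RC_2=\mu_2^{3/7}\epsilon^{-12/7}$. The letters $c,C$ and the symbol $O(\cdot)$ stand for positive constants that depend only on $p$. The operator norm of a symmetric form on a Euclidean space is attained on the diagonal, so bounds such as~\eqref{eq:class} are bounds on operator norms.

\subsection{Examples}
Every polynomial is $F$-based $1$-self-concordant for a multiple $F$ of $(1+|x|^2)^k$~\cite[Proposition~2.5]{GLLZ}. For a large multiple, $F$ is itself $1$-self-concordant. Hence every convex polynomial that is bounded below gives a member of $\FC_2(\Delta,0)$ for some $\Delta$.

The sum of a convex function with Lipschitz Hessian and a self-concordant barrier is convex and weakly self-concordant. Logistic regression with barrier terms is an example.

Finally, if $f$ is any $F$-based $1$-self-concordant function and $F$ is $1$-self-concordant, then~\eqref{eq:class} holds with $p=2$ and $\gamma=1$ for the base $2F$.

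\subsection{Standard Estimates}
Let $\omega(s)=s-\log(1+s)$, and let $\omega_\star(s)=-s-\log(1-s)$, with value $+\infty$ for $s\ge1$. Let $g$ be $1$-self-concordant with $\nabla^2g\succ0$, and let $\Lambda(x)=\|\nabla g(x)\|_x^*$ be its Newton decrement. We use the following facts from~\cite[Chapter~5]{Nes} and~\cite[Section~2]{DN}.
\begin{enumerate}
\item[(S1)] If $s=\|y-x\|_x<1$, then $y\in\dom g$ and $(1-s)\|h\|_x\le\|h\|_y\le\|h\|_x/(1-s)$.
\item[(S2)] $\omega(\|y-x\|_x)\le g(y)-g(x)-\ip{\nabla g(x)}{y-x}\le\omega_\star(\|y-x\|_x)$.
\item[(S3)] $\omega(\Lambda(x))\le g(x)-\inf g\le\omega_\star(\Lambda(x))$. If $\Lambda(x)<1$, the minimizer $x^\star$ exists and $\|x-x^\star\|_x\le\Lambda(x)/(1-\Lambda(x))$.
\item[(S4)] A damped Newton step from $x$ lowers $g$ by at least $\omega(\Lambda(x))$ and leads to a decrement of at most $2\Lambda(x)^2$.
\item[(S5)] The conjugate $g^*$ is $1$-self-concordant, and $\nabla^2g^*(\nabla g(x))=\nabla^2g(x)^{-1}$.
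\end{enumerate}

\section{Algorithms}\label{sec:alg}
In this section an oracle call at $x$ returns $f(x),\dots,\nabla^pf(x)$ and $\nabla^2g(x)$, or reports that $x\notin\dom f$.

\subsection{Acceleration on One Ball}\label{sec:ball}
Fix a Euclidean norm $|\cdot|$, and take gradients and projections with respect to it. Let $Q$ be the closed ball of radius $r$ about $\bar x$, with projection $\Pi_Q$ and normal cone $N_Q$. Let $\varphi$ satisfy $\|\nabla^{p+1}\varphi\|\le L$ on $Q$. Given $\mu>0$, put
\begin{equation}\label{eq:par}
\begin{gathered}
\theta=\min\Bigl\{1,\Bigl(\frac{\mu}{2Lr^{p-1}}\Bigr)^{2/(3p+1)}\Bigr\},\qquad \lambda=\frac{\mu}{\theta^2},\qquad \delta=\frac{\mu r^2}{32},\qquad \bar r=r\theta^{3/2},\\
K_1=\lceil34/\theta\rceil,\qquad K_2=K_1+\lceil(6/\theta)\log(4/\theta)\rceil.
\end{gathered}
\end{equation}
Start from $x_0=v_0=\bar x$. Iteration $k$ forms $y_k=(x_k+\theta v_k)/(1+\theta)$ and finds a \emph{step of tolerance $\tau$}. This is a pair $(z_k,\xi_k)$ with $z_k\in Q$ such that, for $s_k=z_k-y_k$ and $\lambda_k=\lambda+2L|s_k|^{p-1}$,
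\begin{equation}\label{eq:step}
|\xi_k+\lambda_ks_k|\le\tfrac12\lambda_k|s_k|,\qquad \dist\bigl(\xi_k,\nabla\varphi(z_k)+N_Q(z_k)\bigr)\le\tau.
\end{equation}
With $\beta_k=\lambda/\lambda_k$, it then sets
\begin{equation}\label{eq:update}
x_{k+1}=\frac{(1-\beta_k)x_k+\beta_k(1+\theta)z_k}{1+\beta_k\theta},\qquad
v_{k+1}=\Pi_Q\Bigl(\frac{v_k+\beta_k\theta(z_k-\xi_k/\mu)}{1+\beta_k\theta}\Bigr).
\end{equation}
All points stay in $Q$. Let $T_k$ be the Taylor polynomial of $\varphi$ of degree $p$ at $y_k$. The \emph{Taylor step} is
\begin{equation}\label{eq:taylor}
\begin{aligned}
z_k&\in\argmin_{z\in Q}\Bigl\{T_k(z)+\frac\lambda2|z-y_k|^2+\frac{2L}{p+1}|z-y_k|^{p+1}\Bigr\},\\
\xi_k&=\nabla\varphi(z_k)-\nabla T_k(z_k)-\lambda_ks_k.
\end{aligned}
\end{equation}
It has tolerance $0$, by the optimality of $z_k$ and the bound $|\nabla\varphi(z_k)-\nabla T_k(z_k)|\le L|s_k|^p$.

\begin{lemma}\label{lem:ball}
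In {\rm(a)} and {\rm(b)}, suppose that $\varphi$ is $\mu$-strongly convex on $Q$.
\begin{enumerate}
\item[\rm(a)] If $\min_Q\varphi\le\varphi(\bar x)-2\delta$ and $\tau=0$, then $\varphi(x_k)\le\varphi(\bar x)-\delta$ for some $1\le k\le K_1$.
\item[\rm(b)] If $\min_Q\varphi>\varphi(\bar x)-2\delta$ and $\tau\le\mu r\theta^2/(512(K_2+1))$, then $|\nabla\varphi(z_{K_2})|\le\mu r$. Moreover, $\sum_{k\le K_2}|s_k|^2\le r^2\theta^2$, and $\varphi(z_k)\le\varphi(\bar x)+\mu r^2/\beta_k$ for $k\le K_2$.
\item[\rm(c)] If $\theta=1$, the first Taylor step satisfies $\varphi(z_0)\le\varphi(\bar x)-\delta$ or $|\nabla\varphi(z_0)|\le\mu r$, whether or not $\varphi$ is convex.
\end{enumerate}
\end{lemma}

\begin{proof}
The choice of $\theta$ gives $2L\bar r^{\,p-1}\le\lambda$. Call a step \emph{short} if $|s_k|\le\bar r$ and \emph{long} otherwise. A short step has $\beta_k\ge1/2$ and $|\xi_k|\le3\lambda|s_k|$. A long step has $\lambda|s_k|^2>\mu r^2\theta$.

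For $u\in Q$, let $E_k=\varphi(x_k)-\varphi(u)+\frac\mu2|v_k-u|^2$. We drop the index $k$ except on $\lambda_k$ and $E_k$. Squaring the first inequality in~\eqref{eq:step} gives
\begin{equation}\label{eq:ms}
\ip{\xi}{s}\le-\frac{|\xi|^2}{2\lambda_k}-\frac38\lambda_k|s|^2.
\end{equation}
Add the convexity inequality from $z$ to $x$ and $\theta$ times the strong convexity inequality from $z$ to $u$. Since $(1+\theta)z-x-\theta u=(1+\theta)s+\theta(v-u)$, we get
\[
(1+\theta)(\varphi(z)-\varphi(u))\le\varphi(x)-\varphi(u)+(1+\theta)\ip\xi s+\theta\Bigl(\ip{\xi}{v-u}-\frac\mu2|z-u|^2\Bigr)+4r\tau.
\]
The point $v_{k+1}$ minimizes $\beta\theta(\ip\xi\cdot+\frac\mu2|\cdot-z|^2)+\frac\mu2|\cdot-v|^2$ over $Q$, and this function is $\mu(1+\beta\theta)$-strongly convex. Compare its values at $v_{k+1}$ and $u$, and apply Young's inequality to $\beta\theta\ip{\xi}{v-v_{k+1}}$. This gives
\[
\beta\theta\Bigl(\ip{\xi}{v-u}-\frac\mu2|z-u|^2\Bigr)\le\frac\mu2|v-u|^2-\frac\mu2(1+\beta\theta)|v_{k+1}-u|^2+\frac{\beta^2\theta^2}{2\mu}|\xi|^2.
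\]
As $\beta^2\theta^2/\mu=\beta/\lambda_k$, the last term is canceled by~\eqref{eq:ms}. Therefore
\begin{align}
(1+\beta\theta)E_{k+1}&\le(1-\beta)(\varphi(x)-\varphi(u))+\beta(1+\theta)(\varphi(z)-\varphi(u))+\frac\mu2(1+\beta\theta)|v_{k+1}-u|^2\notag\\
&\le E_k-\tfrac38\lambda|s|^2+4r\tau.\label{eq:pot}
\end{align}

(a) Choose $u\in Q$ with $\varphi(u)=\varphi(\bar x)-2\delta$, so that $E_0\le18\delta$. If the claim fails, then $E_k>\delta$ for $1\le k\le K_1$. By~\eqref{eq:pot}, each of the first $K_1$ steps, short or long, lowers $E_k$ by at least $\theta\delta/2$. Hence $E_{K_1}\le\delta$, a contradiction.

(b) Let $u$ minimize $\varphi$ on $Q$. Then $|u-\bar x|\le r/\sqrt8$ and $E_0\le\mu r^2/8$, and the three middle terms of~\eqref{eq:pot} are nonnegative. The errors $4r\tau$ for $k\le K_2$ sum to at most $\mu r^2\theta^2/128$. Summing~\eqref{eq:pot} gives the two additional claims. It also shows that at most $1/\theta$ steps are long. Since $\log(1+\theta/2)\ge\theta/3$, the short steps give
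\[
E_{K_2}+4r\tau\le\frac{\mu r^2}{8}\cdot\frac{\theta^2}{16}+\frac{\mu r^2\theta^2}{128}=\frac{\mu r^2\theta^2}{64}.
\]
Now use~\eqref{eq:pot} at $k=K_2$. It gives $|s|\le r\theta^2/4$, so the step is short and $|\xi|\le3\mu r/4$. It also gives $\frac\mu4|z-u|^2\le\mu r^2/64$, so $z$ is interior to $Q$. Thus $|\nabla\varphi(z)|\le|\xi|+\tau\le\mu r$.

(c) Here $y_0=\bar x$, $\lambda=\mu$, and the step is short. Comparing $z_0$ with $\bar x$ in~\eqref{eq:taylor} and using Taylor's theorem gives $\varphi(z_0)\le\varphi(\bar x)-\frac\mu2|s_0|^2$. This is the first alternative if $|s_0|\ge r/4$. Otherwise $z_0$ is interior and $|\nabla\varphi(z_0)|=|\xi_0|\le3\mu r/4$.
\end{proof}

\subsection{Accelerated Regularized Method}
Algorithm~\ref{alg:main} runs this loop on a Dikin ellipsoid. It keeps a guess $\mu$ for the non-convexity and doubles it whenever the outcome contradicts Lemma~\ref{lem:ball}.

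\begin{algorithm}[h]
\caption{Accelerated Regularized Method of order $p$}\label{alg:main}
\begin{algorithmic}[1]
\State \textbf{Input:} $\xin\in\dom f$ and $\epsilon\in(0,1/2]$.
\State \textbf{Initialization:} $\bar x\gets\xin$, $\mu\gets\epsilon$, $L\gets2^{p+5}$.
\State\label{line:stage} \textbf{New stage:} $|\cdot|\gets\|\cdot\|_{\bar x}$, $r\gets\epsilon/(8\mu)$, $\varphi\gets f+\mu|\cdot-\bar x|^2$, $x_0,v_0\gets\bar x$. Compute~\eqref{eq:par}.
\For{$k=0,\dots,K_2$}
\State Form $y_k$, take the Taylor step~\eqref{eq:taylor}, and update by~\eqref{eq:update}.
\State If $\nu(z_k)\le\epsilon$, \textbf{return} $z_k$.
\State If $k<K_1$ and $f(x)\le f(\bar x)-\delta$ for some $x\in\{z_k,x_{k+1}\}$, set $\bar x\gets x$ and go to line~\ref{line:stage}.
\EndFor
\State Set $\mu\gets2\mu$ and go to line~\ref{line:stage}.
\end{algorithmic}
\end{algorithm}

\begin{theorem}\label{thm:upper}
Let $\Delta>0$, $\gamma\in[0,1]$ and $0<\epsilon\le1/2$. On $\FC_p(\Delta,\gamma)$, Algorithm~\ref{alg:main} queries only points of $\dom f$ and returns an $\epsilon$-stationary point after
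\[
O\bigl(\Delta\RC_p+\epsilon^{-2/(3p+1)}\log(1/\epsilon)\bigr)
\]
oracle calls. For $\Delta\ge1$ this is $O(\Delta\RC_p)$.
\end{theorem}

\begin{proof}
In every stage $r\le1/8$. By (S1), $Q\subset\dom f$, and on $Q$ we have, in the norm of the stage,
\[
\nabla^2f\succeq-4\gamma I,\qquad\|\nabla^{p+1}f\|\le2^{p+4},\qquad\nu\le2|\nabla f|.
\]
So $\|\nabla^{p+1}\varphi\|\le L$ as long as $\mu\le8$. If $z\in Q$ and $|\nabla\varphi(z)|\le\mu r$, then $\nu(z)\le6\mu r\le\epsilon$. Also $f\le\varphi$, with equality at $\bar x$.

If $\mu\ge4\gamma$, then $\varphi$ is $\mu$-strongly convex on $Q$. By Lemma~\ref{lem:ball}(a,b), the stage then moves $\bar x$ or returns. By Lemma~\ref{lem:ball}(c), the same holds if $\theta=1$. Hence $\mu$ is doubled only when $\mu<4\gamma$ and $\mu^p<2L(\epsilon/8)^{p-1}$. By induction, $\mu\le8$ and $\mu\le C\mu_p$ throughout. In this range,
\[
1/\theta\le C(\epsilon^{p-1}/\mu^p)^{2/(3p+1)}.
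\]

For a given $\mu$, at most $\Delta/\delta=O(\Delta\mu/\epsilon^2)$ stages move $\bar x$, and each costs $O(1/\theta)$ calls. The resulting bound grows like $\mu^{(p+1)/(3p+1)}$, so its sum over the doubling values of $\mu$ is $O(\Delta\RC_p)$. For each $\mu$ there is one other stage, of cost $O(\theta^{-1}\log(1/\epsilon))$. The bounds on these costs decrease geometrically from $\mu=\epsilon$, which gives the second term. The last claim follows from $\RC_p\ge\epsilon^{-1-2/(3p+1)}$.
\end{proof}

\begin{remark}
For $p=1$, the Taylor step is a projection onto a ball. For $p=2$ and $k=0$, it is a cubic subproblem on a ball centered at the expansion point. For $p=2$ and $k\ge1$, it is convex unless $\nabla^2\varphi(y_k)$ has a negative eigenvalue. Such an eigenvalue certifies $\mu<4\gamma$, so $\mu$ may then be doubled at once. For $p\ge3$ we claim only a bound on oracle calls.
\end{remark}

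\subsection{Full Acceleration for Quadratic Bases}
With a quadratic base, momentum can be kept across Dikin ellipsoids by running the loop of Section~\ref{sec:ball} on the Moreau envelope. The following theorem is proved in the Appendix.

\begin{theorem}\label{thm:weak}
Let $f$ be convex and $(1,\ell)$-weakly self-concordant, with $\ell>0$ and $f(\xin)-\inf f\le\Delta$. Given $\ell$, $\Delta\ge1$ and $0<\epsilon\le1/2$, a deterministic second-order method finds an $\epsilon$-stationary point in $O(\Delta^{11/7}\epsilon^{-6/7}\log^2(\Delta/\epsilon))$ oracle calls.
\end{theorem}

\section{Lower Bounds}\label{sec:lower}
We now allow a stronger oracle, which returns the germs of $f$ and $F$ at the query point. The output of an algorithm counts as a query. We say that a class \emph{requires $K$ calls} if, for every randomized algorithm, it contains an instance on which, with probability at least $1/2$, none of the first $\lfloor K\rfloor$ queries is $\epsilon$-stationary. The dimension of the instance depends on the parameters, and we do not try to keep it small.

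\begin{theorem}\label{thm:lower}
For every $p\ge1$ there are $c,\epsilon_p>0$ such that the following hold for $\Delta\ge1$, $\gamma\in[0,1]$ and $0<\epsilon\le\epsilon_p$.
\begin{enumerate}
\item[\rm(i)] The class $\FC_p(\Delta,\gamma)$ requires $c\Delta\RC_p$ calls.
\item[\rm(ii)] For $p\ge2$, this remains true for one known $1$-self-concordant base. If $\gamma<\epsilon$, the base is $4G$ from~\eqref{eq:G} and the objectives are convex. If $\gamma\ge\epsilon$, the base is $2|x|^2$.
\item[\rm(iii)] If also $\Delta\le1/\epsilon$, the members of $\FC_2(\Delta,0)$ with base $2|x|^2$ require $c\Delta^{4/7}\epsilon^{-6/7}$ calls.
\end{enumerate}
\end{theorem}

The proof uses a standard hiding lemma and two constructions. Let $V=(v_1,\dots,v_N)$ be orthonormal vectors in $\br^n$, and let $\eta>0$. We consider functions $h_V$ of $y\in\br^n$, or of $(t,y)$. A point is \emph{$j$-blind} if $|\ip{v_i}y|\le\eta|y|$ for all $i\ge j$. The family $(h_V)$ is a \emph{chain} if, for each $j\le N$, there is a function determined by $v_1,\dots,v_j$ that agrees with $h_V$ near every $j$-blind point. In both constructions $\eta$ is independent of $n$.

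\begin{lemma}[cf.~\cite{WS,CDHS1}]\label{lem:hide}
Let $(h_V)$ be a chain and $n\ge N+2N^2/\eta^2$. For every randomized algorithm there is a $V$ such that, with probability at least $1/2$, the $k$th query is $k$-blind for every $k\le N$.
\end{lemma}

\begin{proof}
Draw $V$ uniformly, and answer the $k$th query using the function determined by $v_1,\dots,v_k$. The component $y_k$ of the $k$th query then depends only on the random seed and on $v_1,\dots,v_{k-1}$. Given these, each $v_i$ with $i\ge k$ is uniform on the unit sphere of a subspace of dimension at least $n-N$. So the conditional mean of $\ip{v_i}{y_k}^2$ is at most $|y_k|^2/(n-N)$. By Markov's inequality and a union bound, all queries are blind as claimed with probability at least $1/2$. On that event the answers are those of $h_V$. Averaging over $V$ finishes the proof.
\end{proof}

Fix a $C^\infty$ convex function $\psi$ with $\psi(u)=0$ for $u\le1$ and $\psi(u)=u-3/2$ for $u\ge2$.

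\subsection{A Convex Chain for the Base $G$}
Write a direction at $(t,y)$ as $d=(t\tau,\ \tau y+\sqrt t\,\zeta)$, with $\tau\in\br$ and $\zeta\in\br^n$, and put $w=y/t$. Along the line $(t,y)+sd$,
\begin{equation}\label{eq:line}
t(s)=t(1+s\tau),\qquad w(s)=w+\frac{s}{1+s\tau}\,\frac{\zeta}{\sqrt t},\qquad
\frac{|y(s)|^2}{t(s)}=(\text{affine in }s)+\frac{s^2|\zeta|^2}{1+s\tau}.
\end{equation}
Hence $\|d\|_G^2:=\nabla^2G[d]^2=\tau^2+|\zeta|^2$ and $\nabla^3G[d]^3=-2\tau^3-3\tau|\zeta|^2$. Since $\tau(3-\tau^2)\le2$ on $[0,1]$, the function $G$ is $1$-self-concordant.

The chain below has $N$ links whose sizes decay geometrically. Multiplying $t$ by a constant lowers the function by only a constant, but it brings about $m$ new links into play.

\begin{proposition}\label{prop:curved}
Let $m\ge1$ and $N\ge2m$ be integers, and let $T=e^{2N/m}$. There is a chain of $C^\infty$ functions $h_V$ on $\{t>0\}$ with the following properties.
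\begin{enumerate}
\item[\rm(a)] $h_V-G$ is convex.
\item[\rm(b)] $h_V\ge-5N/m$, and $h_V(t,0)\le20t$ for $t\ge1$.
\item[\rm(c)] At every $(N-m+1)$-blind point, $\|\nabla h_V\|_G^*\ge1/2$. If also $t\ge T$, then $\sqrt t\,|\nabla_yh_V|\ge1$.
\item[\rm(d)] $|\nabla^kh_V[d]^k|\le Cm^{3k/2-1}\|d\|_G^k$ for $2\le k\le p+1$.
\end{enumerate}
\end{proposition}

\begin{proof}
\emph{Construction.} Put $q=e^{-1/m}$, $\lambda_i=4\sqrt m\,q^i$, $v_{N+1}=0$, and
\[
a_i=v_i-v_{i+1},\qquad w^\star=\sum_{i=1}^N(\lambda_{i-1}-\lambda_i)v_i .
\]
The $i$th coefficient of $w^\star$ lies between $4m^{-1/2}q^i$ and $8m^{-1/2}q^i$. Using $\sum_{i\ge1}q^{2i}\le m/2$ and $q+q^{-1}-2\ge m^{-2}$, we obtain
\begin{equation}\label{eq:wstar}
|w^\star|^2\le32,\qquad\ip{a_i}{w^\star}\ge4m^{-3/2}q^i,\qquad w^\star+\sum_{i=1}^N\lambda_ia_i=\lambda_0v_1 .
\end{equation}
Choose $\delta>0$ with $32\delta\le m^{-3/2}q^N$ and $N\sqrt\delta\,m^{3(p+1)}\le1$. Then choose $\eta>0$ with $m^{3/2}\eta^2\le\delta q^N$ and $7\eta\sqrt m\le q^N$. Define
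\[
\rho_i=tq^{2i},\qquad\vartheta_i=\sqrt{\rho_i(1+\rho_i)},\qquad S_i=m^{3/2}q^i\Bigl(\ip{a_i}y-\delta\frac{|y|^2}t\Bigr),\qquad u_i=\frac{S_i}{\vartheta_i},
\]
and $\Gamma(\vartheta,S)=\vartheta\psi(S/\vartheta)-S$ for $\vartheta>0$. The hard function is
\begin{equation}\label{eq:hard}
h_V(t,y)=\frac{t}{2T}-\log t+\frac{|y-tw^\star|^2}{2t}+\frac4m\sum_{i=1}^N\Bigl(\Gamma(\vartheta_i,S_i)+\frac32\rho_i\Bigr).
\end{equation}
The function $\Gamma$ is convex and positively homogeneous. It is nonincreasing in each variable, because $\psi(u)-u\psi'(u)\le0$ and $\psi'\le1$. Also $\Gamma\ge-\frac32\vartheta$, with equality when $S\ge2\vartheta$. By~\eqref{eq:wstar} and the choice of $\delta$,
\begin{equation}\label{eq:ray}
S_i(t,tw^\star)\ge3\rho_i .
\end{equation}

\emph{The chain property.} By the last identity in~\eqref{eq:wstar}, the function $h_V-\frac4m\sum_i\vartheta_i\psi(u_i)$ depends on $V$ only through the term $-\lambda_0\ip{v_1}y$. At a $j$-blind point and for $i\ge j$,
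\[
\ip{a_i}y-\delta|y|^2/t\le2\eta|y|-\delta|y|^2/t\le\eta^2t/\delta .
\]
Thus $S_i\le\rho_i<\vartheta_i$, and $\psi(u_i)$ vanishes near the point. The terms with $i<j$ involve only $v_1,\dots,v_j$.

\emph{Proof of} (a) \emph{and} (b). The first three terms of~\eqref{eq:hard} equal $G$ plus a linear function. Each $\Gamma(\vartheta_i,S_i)$ is convex, because $\vartheta_i$ and $S_i$ are concave in $(t,y)$. This proves (a). The lower bound in (b) follows from $t/(2T)-\log t\ge-2N/m$ and $\vartheta_i-\rho_i\le1/2$. The upper bound follows from $\Gamma(\vartheta,0)=0$, $|w^\star|^2\le32$ and $\sum_i\rho_i\le tm/2$.

\emph{Proof of} (c). Let $z=(y-tw^\star)/\sqrt t$. Suppose first that $t\le T$. The direction $d=(t,tw^\star)$ has $\tau=1$ and $\zeta=-z$. The derivatives along it satisfy
\[
\dot\rho_i=\rho_i,\qquad\dot\vartheta_i=\rho_i\frac{1+2\rho_i}{2\vartheta_i}\ge\rho_i,\qquad
\dot S_i=S_i(t,tw^\star)+m^{3/2}q^i\delta|z|^2\ge3\rho_i .
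\]
By the monotonicity and sublinearity of $\Gamma$, the derivative of $\Gamma(\vartheta_i,S_i)$ is at most $\Gamma(\rho_i,3\rho_i)=-\frac32\rho_i$. So every summand in~\eqref{eq:hard} has a nonpositive derivative, and
\[
\ip{\nabla h_V}d\le-\tfrac12-\tfrac12|z|^2=-\tfrac12\|d\|_G^2 .
\]
As $\|d\|_G\ge1$, this gives $\|\nabla h_V\|_G^*\ge1/2$.

Now let $t\ge T$. Then $\rho_i\ge1$, so $3\rho_i\ge2\vartheta_i$. By~\eqref{eq:ray}, each summand is minimized over $y$ at $tw^\star$. By convexity, the derivative of $h_V$ along $(0,tw^\star-y)$ is at most $-|z|^2$. Hence
\[
\|\nabla h_V\|_G^*\ge\sqrt t\,|\nabla_yh_V|\ge|z|\ge q^{-N}|w-w^\star|.
\]
Let $\Pi$ project onto the span of the last $m$ vectors $v_i$. Then $|\Pi w^\star|\ge4q^N$. If $|w-w^\star|<q^N$, then $|w|\le7$, and blindness gives $|\Pi w|\le7\eta\sqrt m\le q^N$. This is a contradiction, so $|z|\ge1$.

\emph{Proof of} (d). Let $\|d\|_G=1$, and let superscripts $(j)$ denote derivatives at $s=0$ along~\eqref{eq:line}. For $k\ge2$ we have $G^{(k)}=O(1)$ and $\sum_i|S_i^{(k)}|=O(N\delta m^{3/2})=O(1)$. It remains to show that
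\begin{equation}\label{eq:goal}
\sum_i\bigl|(\vartheta_i\psi(u_i))^{(k)}\bigr|=O(m^{3k/2}).
\end{equation}
Put $b_i=\rho_i^{1/2}(1+\rho_i)^{-3/2}$. Since $b_i\le\min\{\rho_i^{1/2},\rho_i^{-1}\}$ and the $\rho_i$ are geometric with ratio $q^2$, we have $\sum_ib_i=O(m)$. From $d^2\vartheta/d\rho^2=-1/(4\vartheta^3)$ we get $\vartheta_i^{(j)}=O(b_i)$ for $j\ge2$. Also $\vartheta_i^{(j)}=O(\vartheta_i)$ for all $j\ge0$.

Let $\bar u$ be the value of $u_i$ at $s=0$, and let $R$ be $\psi$ minus its tangent at $\bar u$. Then
\[
\vartheta_i\psi(u_i)=\bigl(\psi(\bar u)-\bar u\psi'(\bar u)\bigr)\vartheta_i+\psi'(\bar u)S_i+\vartheta_iR(u_i).
\]
The two coefficients are bounded, so the first two terms contribute $O(m)$ to~\eqref{eq:goal}. All derivatives of the last term vanish at $s=0$ unless $1<\bar u<2$. Call such an index $i$ \emph{active}, and write
\[
u_i=m^{3/2}q^{-i}\sigma_i\phi_i,\qquad\sigma_i=\ip{a_i}w-\delta|w|^2,\qquad\phi_i=\sqrt{\rho_i/(1+\rho_i)} .
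\]
By~\eqref{eq:line}, $\phi_i(s)/\phi_i(0)=\bigl(1-\frac1{1+\rho_i}\frac{s\tau}{1+s\tau}\bigr)^{-1/2}$. So, for $j\ge1$,
\[
\phi_i^{(j)}=O\Bigl(\frac{\phi_i}{1+\rho_i}\Bigr),\qquad\sqrt t\,\sigma_i^{(j)}=O(A_i),\quad\text{where } A_i=|\ip{a_i}\zeta|+\delta|w|+\frac{\delta}{\sqrt t}.
\]
Since $q^{-i}\phi_i/\sqrt t=(1+\rho_i)^{-1/2}$, the product rule gives, for active $i$,
\[
u_i^{(j)}=O\Bigl(\frac1{1+\rho_i}+\frac{m^{3/2}A_i}{\sqrt{1+\rho_i}}\Bigr).
\]
Because $R(\bar u)=R'(\bar u)=0$, each term of $(\vartheta_iR(u_i))^{(k)}$ contains $l$ such factors, with $2\le l\le k$. Using $\vartheta_i/(1+\rho_i)=\phi_i$ and $\vartheta_i/(1+\rho_i)^2=b_i$, each term is therefore
\begin{equation}\label{eq:term}
O\bigl(b_i+\phi_i(m^{3/2}A_i)^l\bigr).
\end{equation}
For active $i$ we have $\sigma_i>0$, so $\delta|w|\le\ip{a_i}{w/|w|}$. Also $\sum_i\ip{a_i}x^2\le4|x|^2$ for all $x$.

If $t\ge\delta$, these facts and $N\delta\le1$ give $\sum_{i\text{ active}}A_i^2=O(1)$. As $\phi_i\le1$, the terms~\eqref{eq:term} sum to $O(m^{3k/2})$.

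If $t<\delta$, then $\phi_i\le\sqrt\delta$. An active index has $S_i>\sqrt{\rho_i}$, that is, $m^{3/2}\sqrt t\,\sigma_i>1$. Since $\sigma_i\le1/\delta$, this gives $\delta/\sqrt t<m^{3/2}$ and $A_i=O(m^{3/2})$. The terms~\eqref{eq:term} then sum to $O(m+N\sqrt\delta\,m^{3k})=O(m)$. This proves~\eqref{eq:goal}.
\end{proof}

\subsection{A Weakly Convex Chain for a Quadratic Base}
In a fixed norm, a bounded amount of negative curvature can replace the variable $t$.

\begin{proposition}\label{prop:flat}
Let $m\ge2$ be even and $N\ge2m$. There is a chain of $C^\infty$ functions $h_V$ on $\br^n$ such that
\[
\nabla^2h_V\succeq-CI,\qquad h_V(0)-\inf h_V\le4N/m,\qquad\|\nabla^kh_V\|\le Cm^{3k/2-1}\quad(2\le k\le p+1),
\]
and $|\nabla h_V|\ge1/40$ at every $N$-blind point.
\end{proposition}

\begin{proof}
Fix a smooth $\chi$ with $\chi(0)=0$ and $-1\le\chi'\le0$, such that $\chi'=-1$ on $(-\infty,-1]\cup[1,2]$ and $\chi'=0$ on $[-\frac12,\frac12]\cup[3,\infty)$. Put $x_0=2$, $x_i=\sqrt m\ip{v_i}y$, and
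\[
H(y)=\frac1m\sum_{i=1}^N\bigl(\chi(x_i)+\psi(m(x_{i-1}-x_i))\bigr).
\]
Then $H$ is Lipschitz, $H(0)\le2$ and $H\ge-3N/m$. Termwise differentiation shows that $H$ satisfies the stated bounds on its Hessian and higher derivatives.

Let $\Xi:[0,\infty)\to[0,1]$ be smooth, equal to $1$ on $[0,2]$ and to $0$ on $[3,\infty)$. Set
\[
h_V(y)=\Xi(|y|/R)H(y)+AR\,\psi(|y|/R).
\]
The gradient of the first term is bounded uniformly in $R\ge1$. Take $A$ larger than this bound by $1$, so that $|\nabla h_V|\ge1$ for $|y|\ge2R$. For $k\ge2$, the difference $\nabla^kh_V-\Xi\nabla^kH$ tends to zero uniformly as $R\to\infty$. So the displayed bounds hold for large $R$, and we also require $R\ge200A$.

Take $\eta$ with $3R\eta\sqrt m<1/(2m)$. Near a $j$-blind point with $|y|\le3R$, all summands of $H$ with $i>j$ vanish. For $|y|>3R$, the function does not depend on $V$. Thus we have a chain.

Suppose that $y$ is $N$-blind and $|\nabla h_V(y)|<1/40$. Then $|y|<2R$ and $x_N<1$. Put $\pi_i=\psi'(m(x_{i-1}-x_i))\in[0,1]$ and $\pi_{N+1}=0$. For some $\xi\in[0,1/200]$,
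\[
\sqrt m\ip{\nabla h_V}{v_i}=\chi'(x_i)+\xi x_i+m(\pi_{i+1}-\pi_i).
\]
Let $a-1$ be the last index with $x_{a-1}\ge2$. Sum these equations and use Cauchy--Schwarz. Since $\sqrt5/40+10/200<1/8$, we get
\begin{equation}\label{eq:window}
\pi_l\ge\pi_j+\frac1m\sum_{i=j}^{l-1}|\chi'(x_i)|-\frac18\qquad\text{for } a\le j\le l\le\min\{j+5m,N+1\}.
\end{equation}

We claim that $\pi_j\ge1/4$ for some $j\ge a$. Otherwise $x_{i-1}-x_i<2/m$ for $a\le i\le N$. As $x_N<1$, the $m/2$ indices starting from $a$ then lie below $N$ and have $x_i\in(1,2)$. Now~\eqref{eq:window} gives $\pi_{a+m/2}\ge3/8$, a contradiction.

For such a $j$,~\eqref{eq:window} gives $\pi_l>0$ for $j\le l\le\min\{j+5m,N+1\}$. Hence $j+5m\le N$, and $x_{l-1}-x_l>1/m$ in this range. So $x_l<-1$ for $j+3m\le l\le j+5m$. A last use of~\eqref{eq:window} gives $\pi_{j+5m}\ge2$, which is impossible.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:lower}}
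Let $B$ be $G$ or $\frac12|x|^2$. Suppose that $f$ is smooth and bounded below on $\dom B$, and that its derivatives of orders $2,\dots,p+1$ have norm at most $1$ in the local norm of $B$. Put
\[
F=4B\quad\text{if }p\ge2,\qquad F=4B-f\quad\text{if }p=1.
\]
Then $F$ is convex, $3\nabla^2B\preceq\nabla^2g\preceq5\nabla^2B$, and $|\nabla^3g[h]^3|\le9\|h\|_B^3$. Since $9<2\cdot3^{3/2}$, the function $g$ is $1$-self-concordant. The second inequality in~\eqref{eq:class} holds, and $\nu\ge\|\nabla f\|_B^*/\sqrt5$. The germ of $F$ reveals nothing beyond that of $f$. It remains to scale the two chains and apply Lemma~\ref{lem:hide}.

\emph{The case $\gamma<\epsilon$.} Take $B=G$, $\xin=(1,0)$ and $f=8\epsilon h_V$, with $h_V$ from Proposition~\ref{prop:curved}. The choice $m=\lfloor c\,\epsilon^{-2/(3p+1)}\rfloor$ gives the derivative bounds. The choice $N=\lfloor c\,m\Delta/\epsilon\rfloor$ makes the gap at most $\Delta$. For small $\epsilon$ we have $m\ge1$ and $N\ge2m$. With probability at least $1/2$, each of the first $N/2$ queries is $(N-m+1)$-blind, and so lies outside the domain or has $\nu\ge4\epsilon/\sqrt5>\epsilon$. Finally, $N$ is of order $\Delta\RC_p$.

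\emph{The case $\gamma\ge\epsilon$.} Here $\epsilon\le\mu_p\le\gamma$. Take $B=\frac12|x|^2$, $\xin=0$ and
\[
f(x)=br^2h_V(x/r),\qquad b=c_1\mu_p,\qquad r=100\epsilon/b,
\]
with $h_V$ and the constant $C$ from Proposition~\ref{prop:flat}. Then $\|\nabla^kf\|\le Cbm^2(m^{3/2}/r)^{k-2}$. Let $m$ be the largest even integer for which this bound is at most $1$ when $k=p+1$.

We have $r^{p-1}/b\ge c_1^{-p}$. So a small $c_1$ ensures that $m\ge2$, that $m$ is of order $(\epsilon^{p-1}/\mu_p^p)^{2/(3p+1)}$, and that $\nabla^2f\succeq-\mu_pI\succeq-\gamma\nabla^2g$. The bounds for $k\le p$ follow once $m^{3/2}\ge r$. This is clear if $r\le1$. If $r>1$, then $m\ge c\,\epsilon^{-2/(3p+1)}$ while $r\le100/c_1$, so it holds for small $\epsilon$.

Choose $N=\lfloor m\Delta/(4br^2)\rfloor$. Then the gap is at most $\Delta$, $N\ge2m$ for small $\epsilon$, and $N$ is of order $\Delta\RC_p$. At $N$-blind points, $\nu\ge100\epsilon/(40\sqrt5)>\epsilon$. This proves (i) and (ii).

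\emph{Part} (iii). Use Proposition~\ref{prop:curved} with $p=2$ and $N=2m$, so that $T=e^4$, and freeze $t=T$. Put $f(x)=3\epsilon r\,h_V(T,\sqrt T\,x/r)$, with $r=c\Delta/\epsilon$ and $\xin=0$. This function is convex and has gap at most $\Delta$. Its third derivative is $O(\epsilon m^{7/2}/r^2)$, which is at most $1$ for a suitable $m$ of order $\Delta^{4/7}\epsilon^{-6/7}$. Its Hessian is then $O(\epsilon m^2/r)=O(\epsilon^{1/7})$, because $\Delta\le1/\epsilon$. With probability at least $1/2$, the first $m$ queries have $\nu\ge3\epsilon/\sqrt5>\epsilon$. \qed

\subsection{Function Values}
The exponent $9/7$ does not depend on the choice of stationarity measure. Under the next hypothesis $f$ is itself $4\alpha^{-3/2}$-self-concordant, so the classical bound for the damped Newton method has leading term $\Delta\alpha^{-3}$.

\begin{corollary}\label{cor:value}
Let $\Delta\ge1$, $0<\alpha\le\min\{\epsilon_2,1/2\}$ and $0<\delta\le\alpha^2/4$. Consider the members of $\FC_2(\Delta,0)$ with $\nabla^2f\succeq\alpha\nabla^2g$, where $\alpha$ is known. A point with $f(x)-\inf f\le\delta$ can be found in $O(\Delta\alpha^{-9/7}+\log\log(1/\delta))$ calls. Finding one requires $c\Delta\alpha^{-9/7}$ calls, even for the base $4G$.
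\end{corollary}

\begin{proof}
Since $f-\alpha g$ is convex, (S2) gives $f(x)-\inf f\le\alpha\omega_\star(\nu(x)/\alpha)\le\nu(x)^2/\alpha$ whenever $\nu(x)\le\alpha/2$. Run Algorithm~\ref{alg:main} with $\epsilon=\alpha/2,\alpha/4,\dots$, each time from the previous output, until $\epsilon\le\alpha^2/16$. By Theorem~\ref{thm:upper}, the first run costs $O(\Delta\alpha^{-9/7})$. Each later run costs $O(\epsilon^{5/7}/\alpha+\epsilon^{-2/7}\log(1/\epsilon))$, and these costs sum to $O(\alpha^{-9/7})$. The $1$-self-concordant function $16\alpha^{-3}f$ now has decrement at most $1/4$, and (S4) gives the upper bound.

For the lower bound, take the convex instance $8\epsilon h_V$ above with $\epsilon=\alpha$. It satisfies $\nabla^2f\succeq8\alpha\nabla^2G\succeq\alpha\nabla^2g$. By (S2) and the convexity of $F$, a point with $\nu>\alpha$ has $f-\inf f\ge\omega(\nu)>\alpha^2/4$.
\end{proof}

\section{Conclusions}\label{sec:conc}
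The two function classes of~\cite{GLLZ} respond differently to convexity. For a quadratic base and a fixed gap, the accelerated rate of the Lipschitz theory survives up to logarithms. Over general self-concordant bases, a convex objective is as hard in the worst case as one with relative negative curvature $\epsilon$, and restarting in every Dikin ellipsoid is optimal.

For quadratic bases, we have not determined the rate for $0<\gamma<\epsilon$, or the dependence on $\Delta$ at $\gamma=0$. Our lower bound for $\gamma<\epsilon$ uses the base $4G$, so other particular bases, such as the logarithmic barrier of the orthant, may allow faster methods.

\appendix
\section{Acceleration for Weakly Self-Concordant Functions}
We prove Theorem~\ref{thm:weak}. Rescaling $x$ does not change $\nu$, so assume $\ell=1$. Put
\[
g_y(x)=f(x)+\tfrac12|x-y|^2,\qquad M(y)=\min_xg_y(x),\qquad P(y)=\argmin_xg_y(x).
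\]
The Moreau envelope $M$ is convex, with $M\le f$ and $\inf M=\inf f$. Since $M=\frac12|\cdot|^2-g^*$ and $\nabla^2g\succeq I$, (S5) gives
\begin{equation}\label{eq:env}
\nabla M(y)=y-P(y),\qquad\nabla^2M(y)=I-\nabla^2g(P(y))^{-1},\qquad\|\nabla^3M\|\le2 .
\end{equation}
Each $g_y$ has the same local norms as $g$. Its decrement $\Lambda_y(x)=\|\nabla f(x)+x-y\|_x^*$ is $1$-Lipschitz in $y$. If $\Lambda_y(x)\le1/4$, then by (S1) and (S3), replacing $P(y)$ by $x$ in~\eqref{eq:env} gives $\nabla M(y)$ and $\nabla^2M(y)$ with error $O(\Lambda_y(x))$.

\subsection{Evaluating the Moreau Envelope}
Moving $y$ in steps of constant length would cost a number of calls proportional to the distance, which may be of order $\Delta/\epsilon$. We show that a classical secant predictor reduces this to a logarithm.

\begin{lemma}\label{lem:transport}
Suppose that a point with $\Lambda_{y^0}\le1/8$ is known. For any $y$, a point with $\Lambda_y\le1/4$ can be found in $O(W\log(2+|y-y^0|))$ oracle calls, where
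\[
W=1+\max\{M(y^0),M(y)\}-\inf M .
\]
The value of $W$ need not be known.
\end{lemma}

\begin{proof}
First suppose that an upper bound on $W$ is known, and call it $W$. Let $\eta>0$ be a small absolute constant; the implied constants below do not depend on it until it is fixed. Put $y(t)=y^0+t(y-y^0)$ and $\phi(t)=M(y(t))$. By convexity, $|\phi'(t)|\le W/\min\{t,1-t\}$ on $(0,1)$. Use the grid
\[
t_j=(1+e^{-j\sigma})^{-1},\qquad j\in\mathbb Z,\qquad\sigma=\eta/W .
\]
The logistic function has derivative $t(1-t)$. Hence $\phi$ varies by at most $\eta$ on each grid interval, and adjacent intervals have length ratio in $[1/2,2]$.

Call $g_{y(t)}(x)-\phi(t)$ the \emph{excess} of $(x,t)$. We use two facts.
\begin{enumerate}
\item The function $g_{y(t)}(x)$ is jointly convex in $(x,t)$. So, within two adjacent grid intervals, a convex combination of pairs of excess $O(\eta)$ has excess $O(\eta)$.
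\item Write $P_j=P(y(t_j))$ and $\|\cdot\|_j=\|\cdot\|_{P_j}$. By (S2), $(x,t_j)$ has excess $O(\eta)$ if and only if $\|x-P_j\|_j=O(\sqrt\eta)$.
\end{enumerate}

We first compare consecutive norms. Write $t_{j+1}=a't_j+(1-a')t_{j+2}$, with $a'\in[1/3,2/3]$. If $\|h\|_j=\sqrt\eta$, then both points $a'(P_j\pm h)+(1-a')P_{j+2}$ have excess $O(\eta)$ at $t_{j+1}$. Their difference is $2a'h$, so $\|h\|_{j+1}=O(\sqrt\eta)$. Therefore
\begin{equation}\label{eq:norms}
\|\cdot\|_{j+1}\le C\|\cdot\|_j .
\end{equation}

Suppose that $(x_{j-1},t_{j-1})$ and $(x_j,t_j)$ have excess at most $\eta$. Write $t_j=(1-a)t_{j-1}+at_{j+1}$, with $a\in[1/3,2/3]$, and define the prediction $\hat x$ by $x_j=(1-a)x_{j-1}+a\hat x$. Then
\[
a(\hat x-P_{j+1})=x_j-\bigl((1-a)x_{j-1}+aP_{j+1}\bigr)
\]
is a difference of two points of excess $O(\eta)$ at $t_j$. So its $j$-norm is $O(\sqrt\eta)$, and by~\eqref{eq:norms}, $\|\hat x-P_{j+1}\|_{j+1}=O(\sqrt\eta)$. By (S1)--(S3), we can fix $\eta$ so that $\hat x\in\dom f$ and $\Lambda_{y(t_{j+1})}(\hat x)\le1/4$. By (S4), a constant number of damped Newton steps then gives $x_{j+1}$ with excess at most $\eta$ and decrement at most $1/8$.

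Let $J=\lceil\sigma^{-1}\log(40(2+|y-y^0|))\rceil$. The points $y(t_{-J})$ and $y(t_{-J+1})$ are within $1/8$ of $y^0$, so Newton steps from the given point produce $x_{-J}$ and $x_{-J+1}$. The point $y(t_J)$ is within $1/8$ of $y$, so $\Lambda_y(x_J)\le1/4$. The cost is $O(J)$.

If $W$ is unknown, try the values $1,2,4,\dots$. Abandon a run when a prediction lies outside the domain or has decrement above $1/4$. Every completed run is correct, and the costs form a geometric series.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:weak}}
By (S4), $O(\Delta)$ damped Newton steps from $\xin$ give a point with $\Lambda_{\xin}\le1/8$. We use it in Lemma~\ref{lem:transport}, with $y^0=\xin$, for every evaluation of $M$. Run iterations $k=0,\dots,K_2$ of the loop in Section~\ref{sec:ball}, in the standard norm, with
\[
p=L=2,\qquad\bar x=\xin,\qquad r=\frac{128\Delta}{\epsilon},\qquad\mu=\frac{\epsilon}{4r},\qquad\varphi=M+\frac\mu2|\cdot-\xin|^2 .
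\]
Then $\delta=\Delta$, so $\min_Q\varphi>\varphi(\bar x)-2\delta$. Also $1/\theta$ is of order $\Delta^{4/7}\epsilon^{-6/7}$.

\emph{Inexact steps.} Suppose that the derivatives of $M$ at $y_k$ and $z_k$ are computed with error at most $\tau'$, and use them in~\eqref{eq:taylor}. The computed $\xi_k$ is within $\tau'$ of $\nabla\varphi(z_k)+N_Q(z_k)$. It violates the first inequality in~\eqref{eq:step} by at most $O(r\tau')$. Projecting it onto the ball defined by that inequality gives a step of tolerance $O(r\tau')$.

Thus Lemma~\ref{lem:ball}(b) applies for some $\tau'$ that is inverse polynomial in $\Delta/\epsilon$. By (S4), reaching this accuracy adds at most $O(\log(\Delta/\epsilon))$ Newton steps to each evaluation.

\emph{The output.} For $z=z_{K_2}$, Lemma~\ref{lem:ball}(b) gives $|\nabla M(z)|\le2\mu r=\epsilon/2$. Return a point $x$ with $\Lambda_z(x)\le\epsilon/6$. By (S3),
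\[
\nu(x)\le\Lambda_z(x)+|x-P(z)|+|P(z)-z|\le3\Lambda_z(x)+\epsilon/2\le\epsilon .
\]

\emph{The cost.} By Lemma~\ref{lem:ball}(b),
\[
M(z_k)-\inf M=O(\Delta/\beta_k),\qquad\sum_{k\le K_2}|s_k|^2\le\bar r^2/\theta .
\]
Since $1/\beta_k\le1+|s_k|/\bar r\le2+|s_k|^2/\bar r^2$, we have $\sum_{k\le K_2}1/\beta_k=O(K_2)$. As $\nabla M$ is $1$-Lipschitz, $\frac12|\nabla M|^2\le M-\inf M$, and hence
\[
M(y_k)-\inf M\le2(M(z_k)-\inf M)+|s_k|^2 .
\]
Finally, $\bar r^2=O(\Delta^{2/7}\epsilon^{4/7})=O(\Delta)$. The values of $W$ over all evaluations therefore sum to $O(\Delta K_2)$. Every evaluation point is within $r$ of $\xin$. So the total number of calls is
\[
O\bigl(\Delta K_2\log(\Delta/\epsilon)\bigr)=O\bigl(\Delta^{11/7}\epsilon^{-6/7}\log^2(\Delta/\epsilon)\bigr).
\]
This proves the theorem. \qed

\begin{thebibliography}{99}\small
\bibitem{AO} J.~M. Aguirre and D.~M. Ostrovskii. Entropy-smooth convex optimization cannot be accelerated. arXiv:2607.27476, 2026.
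\bibitem{ASS} Y.~Arjevani, O.~Shamir, and R.~Shiff. Oracle complexity of second-order methods for smooth convex optimization. \emph{Math. Program.}, 178, 2019.
\bibitem{CDHS18} Y.~Carmon, J.~C. Duchi, O.~Hinder, and A.~Sidford. Accelerated methods for nonconvex optimization. \emph{SIAM J. Optim.}, 28, 2018.
\bibitem{CDHS1} Y.~Carmon, J.~C. Duchi, O.~Hinder, and A.~Sidford. Lower bounds for finding stationary points I. \emph{Math. Program.}, 184, 2020.
\bibitem{CDHS2} Y.~Carmon, J.~C. Duchi, O.~Hinder, and A.~Sidford. Lower bounds for finding stationary points II: first-order methods. \emph{Math. Program.}, 185, 2021.
\bibitem{CHJJS} Y.~Carmon, D.~Hausler, A.~Jambulapati, Y.~Jin, and A.~Sidford. Optimal and adaptive Monteiro--Svaiter acceleration. In \emph{NeurIPS}, 2022.
\bibitem{Ball} Y.~Carmon, A.~Jambulapati, Q.~Jiang, Y.~Jin, Y.~T. Lee, A.~Sidford, and K.~Tian. Acceleration with a ball optimization oracle. In \emph{NeurIPS}, 2020.
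\bibitem{CB} C.~Criscitiello and N.~Boumal. Negative curvature obstructs acceleration for strongly geodesically convex optimization, even with exact first-order oracles. In \emph{COLT}, 2022.
\bibitem{Doi} N.~Doikov. Minimizing quasi-self-concordant functions by gradient regularization of Newton method. arXiv:2308.14742, 2023.
\bibitem{DTAB} R.-A. Dragomir, A.~B. Taylor, A.~d'Aspremont, and J.~Bolte. Optimal complexity and certification of Bregman first-order methods. \emph{Math. Program.}, 194, 2022.
\bibitem{DN} P.~Dvurechensky and Y.~Nesterov. Improved global performance guarantees of second-order methods in convex minimization. arXiv:2408.11022, 2024.
\bibitem{DOGUI} P.~Dvurechensky, P.~Ostroukhov, A.~Gasnikov, C.~A. Uribe, and A.~Ivanova. Near-optimal tensor methods for minimizing the gradient norm of convex functions and accelerated primal-dual tensor methods. arXiv:1912.03381.
\bibitem{DS} P.~Dvurechensky and M.~Staudigl. Hessian barrier algorithms for non-convex conic optimization. \emph{Math. Program.}, 209, 2025.
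\bibitem{GKNS} A.~Garg, R.~Kothari, P.~Netrapalli, and S.~Sherif. Near-optimal lower bounds for convex optimization for all orders of smoothness. In \emph{NeurIPS}, 2021.
\bibitem{GLLZ} D.~Goldfarb, L.~Lai, T.~Lin, and J.~Zhang. Non-convex self-concordant functions: practical algorithms and complexity analysis. arXiv:2511.15019, 2025.
\bibitem{HM} L.~Hamilton and A.~Moitra. A no-go theorem for robust acceleration in the hyperbolic plane. In \emph{NeurIPS}, 2021.
\bibitem{Han} S.~Hanzely, D.~Kamzolov, D.~Pasechnyuk, A.~Gasnikov, P.~Richt\'arik, and M.~Tak\'a\v{c}. A damped Newton method achieves global $O(1/k^2)$ and local quadratic convergence rate. In \emph{NeurIPS}, 2022.
\bibitem{KG} D.~Kovalev and A.~Gasnikov. The first optimal acceleration of high-order methods in smooth convex optimization. In \emph{NeurIPS}, 2022.
\bibitem{MS} R.~D.~C. Monteiro and B.~F. Svaiter. An accelerated hybrid proximal extragradient method for convex optimization and its implications to second-order methods. \emph{SIAM J. Optim.}, 23, 2013.
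\bibitem{Nes} Y.~Nesterov. \emph{Lectures on Convex Optimization}. Springer, 2018.
\bibitem{NN} Y.~Nesterov and A.~Nemirovskii. \emph{Interior-Point Polynomial Algorithms in Convex Programming}. SIAM, 1994.
\bibitem{NP} Y.~Nesterov and B.~T. Polyak. Cubic regularization of Newton method and its global performance. \emph{Math. Program.}, 108, 2006.
\bibitem{Paq} C.~Paquette, H.~Lin, D.~Drusvyatskiy, J.~Mairal, and Z.~Harchaoui. Catalyst for gradient-based nonconvex optimization. In \emph{AISTATS}, 2018.
\bibitem{WS} B.~Woodworth and N.~Srebro. Tight complexity bounds for optimizing composite objectives. In \emph{NeurIPS}, 2016.
\bibitem{ZG} D.~Zhou and Q.~Gu. Lower bounds for smooth nonconvex finite-sum optimization. In \emph{ICML}, 2019.
\end{thebibliography}
\end{document}
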